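# The cost of primal averaging in composite federated learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that linear convergence in composite Federated Learning (FL) requires the proximal operator to be decoupled from communication, and we determine how often. When workers send only post-proximal models, reaching distance $\varepsilon$ from the solution takes $\zeta/(2\mu\varepsilon)$ rounds in the worst case, up to one round. Here $\mu$ is the strong convexity parameter and $\zeta$ measures the initial error. The lower bound holds for losses with condition number one, a publicly known constraint, and an arbitrary randomized server whose local step parameters obey dimension-independent bounds. For linear-span methods with $K$ decoupled rounds, we find the optimal number of rounds up to an absolute constant. It scales as $\varepsilon^{-1/(K+1)}$.

## 1. Introduction

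In composite FL, a server and $n$ workers solve

$$
\operatorname*{minimize}_{x\in\mathbb R^d}\; f(x)+g(x),\qquad f:=\frac1n\sum_{i=1}^n f_i. \tag{1}
$$

The smooth loss $f_i$ is private to worker $i$, while the convex regularizer $g$ is known to everyone. A natural approach is to run proximal gradient steps on each worker and collect the resulting models. These *post-proximal* models carry the structure that $g$ promotes, such as feasibility or sparsity. Averaging can destroy their sparsity, an effect that Yuan, Zaheer and Reddi [2] named the curse of primal averaging.

Zhang, Hu and Johansson [1] let the workers send their *pre-proximal* models instead. This decoupling gives the server the average gradient. They prove linear convergence to a neighborhood of the solution $x^\star$. With exact gradients, their bound tends to zero when $g$ is the indicator of a compact convex set and $\nabla f(x^\star)=0$ [1, Corollary 3.6].

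They also describe a drift-corrected scheme that sends post-proximal models, and set it aside because it hides the gradients and is hard to analyze. This leaves two questions. Could a better analysis, or a better server, achieve linear convergence without decoupling? If not, how many rounds have to be decoupled?

### 1.1 Contribution

Let $\kappa=L/\mu$ be the condition number of the losses and $R$ the number of rounds.

- **Without decoupling, the optimal error lies between $\zeta/(\mu(2R+1))$ and $\zeta/(2\mu R)$.** The lower bound is information-theoretic and needs no span assumption. It holds on problems that the algorithm of [1] solves exactly in one round.
- **With $K$ decoupled rounds, linear-span methods need, and can achieve,**
$$R=\Theta\Big((K+1)\sqrt\kappa\,\big(\zeta/(\sqrt{\mu L}\,\varepsilon)\big)^{1/(K+1)}\Big)$$
for $\kappa\ge10$ and small $\varepsilon$. Hence linear convergence requires a positive fraction of decoupled rounds. A fraction of order $1/\sqrt\kappa$ already gives the accelerated rate.

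### 1.2 Related Work

**Composite FL algorithms.** FedMid [2] and the decentralized method PG-EXTRA [7] exchange post-proximal models. FedDA [2], the algorithm of [1, 3], and FedNMap [4] exchange vectors formed before the proximal step. So does the recent REC-FedDyn [5], which converges exactly in $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ rounds under full participation. Our algorithm matches this count while sending such vectors in only $\mathcal O(\log(1/\varepsilon))$ rounds.

**Lower bounds.** Arjevani and Shamir [8] show that $\Omega(\sqrt\kappa\log(1/\varepsilon))$ rounds are needed for smooth losses. They also rule out linear convergence when the workers hold different non-smooth functions.

The closest work is that of Alghunaim, Ryu, Yuan and Sayed [6]. They prove linear convergence for a common regularizer and, using [9], a sublinear lower bound for worker-specific regularizers. The sublinear bounds in [6, 8] allow gradients to be exchanged, so they cannot hold for (1). We show that the sublinear rate returns for a common, public regularizer once the messages are post-proximal, and we find its leading constant. A recent bound for federated methods with feasible queries [10] is driven by stochastic noise, whereas our gradients are exact.

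We borrow three general devices: Nesterov's chain construction [11], its division between two workers [8], and the use of hidden random directions against randomized algorithms [9].

**Accelerated splitting.** An $\mathcal O(1/R)$ distance bound for splitting methods under strong convexity is classical [12, 13]. The inner loop of our algorithm is a Peaceman–Rachford scheme of this kind. We recall its leading constant from the fast Douglas–Rachford method [14] and claim no novelty for it. Our addition on the algorithmic side is the restart from averaged local gradients.

**Notation.** The norm $\|\cdot\|$ is Euclidean and $t_+=\max\{t,0\}$. We write $P_{\gamma g}(w)=\arg\min_u \gamma g(u)+\frac12\|u-w\|^2$. If $g$ is the indicator $I_{\mathcal C}$, this is the projection $\Pi_{\mathcal C}$. For a family $u=(u_i)_{i=1}^n$, we write $\bar u$ for its mean and $\|u\|_n^2=\frac1n\sum_i\|u_i\|^2$.

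## 2. Model and Proposed Algorithm

**Post-proximal methods.** Each worker takes $\tau$ local steps per round, numbered consecutively across rounds. Step $t$ of worker $i$ is

$$
\begin{aligned}
y_{i,t}&=U_{i,t}(z_{i,<t}),\\
\widehat z_{i,t}&=W_{i,t}(z_{i,<t})-\sum_{s\le t}\beta_{i,t,s}\nabla f_i(y_{i,s}),\\
z_{i,t}&=P_{\gamma_{i,t}g}(\widehat z_{i,t}).
\end{aligned}\tag{2}
$$

Here $z_{i,<t}$ lists the worker's earlier post-proximal models in the current round. The sum may include gradients from previous rounds.

At the start of a round, the server chooses the maps $U,W$, the weights $\beta$, and the parameters $\gamma>0$. It may use $g$, the problem constants, all previous messages, and a random seed. At the end of the round, it receives all the models $z_{i,t}$. After $R$ rounds, it outputs a point $x^{\rm out}$.

With exact gradients, this model covers FedMid, PG-EXTRA, and the drift-corrected scheme set aside in [1, Section 2]. It also covers consensus ADMM on the functions $f_i+g$, with local subproblems solved by plain or accelerated proximal gradient steps.

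**Decoupled rounds.** A round is *decoupled* if the workers may also send every gradient that they have computed so far. The server can then reconstruct all pre-proximal models. We denote the number of decoupled rounds by $K$. The algorithm of [1] has $K=R$.

**Proposed algorithm.** Algorithm 1 runs $K+1$ phases of $N$ rounds. Within a phase, the drift corrections $c_i$ are learned from post-proximal models alone. Between phases, they are reset using one additional vector per worker.

> **Algorithm 1.** Input: $K,N,\tau$. Set $x^1=0$ and $c_i^1=0$ for all $i$.
>
> For each phase $j=0,\dots,K$:
>
> 1. For $k=1,\dots,N$, with $\rho_k=2\mu(k-1)$ and $\eta_k=1/(L+\rho_k)$:
>    - Worker $i$ starts from $z=x^k$ and repeats $\tau$ times
>    $$z\leftarrow P_{\eta_kg}\big(z-\eta_k(\nabla f_i(z)+c_i^k+\rho_k(z-x^k))\big).$$
>    It sends the result $z_i^k$.
>    - The server broadcasts $\bar z^k$, and the parties update
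>    $$x^{k+1}=\frac{(2k-1)\bar z^k-(k-1)x^k}{k},\qquad c_i^{k+1}=c_i^k+2\mu(2k-1)(z_i^k-\bar z^k).$$
> 2. If $j<K$, worker $i$ attaches to its last message the vector
> $$G_i=\sum_{k=1}^N\frac{2k-1}{N^2}\big(\nabla f_i(z_i^k)-\mu z_i^k\big).$$
> The server broadcasts $\bar G$. The next phase starts from $x^1\leftarrow x^{N+1}$ and $c_i^1\leftarrow\bar G-G_i$.
>
> Output: $x^{N+1}$ of the last phase.

## 3. Analysis

We state the results here and prove them in the Appendix. The first assumption defines the problem class.

**Assumption 3.1.** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, and $g$ is proper, closed and convex. For a given $\zeta>0$,

$$\mu\|x^\star\|\le\zeta,\qquad \frac1n\sum_{i=1}^n\|\nabla f_i(x^\star)-\nabla f(x^\star)\|^2\le\zeta^2 .$$

The two inequalities hold for every problem with some $\zeta$. They bound the errors of the zero initial model and the zero initial corrections, much like the initial Lyapunov value in [1].

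Each of our lower bounds uses one of the next two assumptions on the method.

**Assumption 3.2 (dimension-independent local steps).** There is a $\Lambda\ge1$, independent of $d$ and $g$, such that for every seed and every history:

- $\tau\le\Lambda$, and $U_{i,t},W_{i,t}$ are $\Lambda$-Lipschitz for the norm $\max_s\|z_{i,s}\|$ on their arguments;
- $\mu\sum_s|\beta_{i,t,s}|\le\Lambda$, and the total step $\theta_{i,t}:=\mu\sum_s\beta_{i,t,s}$ is either zero or at least $1/\Lambda$.

The constant $\Lambda$ may depend arbitrarily on $R,n,\mu,L,\zeta$. Starting points, server-supplied corrections and the output are unrestricted. The post-proximal methods listed in Section 2 satisfy the assumption when their parameters depend only on these five quantities.

Some lower limit on nonzero steps is unavoidable. If $x_0$ is an interior point of $\mathcal C$ and $\beta$ may be tailored to $\mathcal C$, then $\Pi_{\mathcal C}(x_0-\beta\nabla f_i(y))$ reveals the gradient.

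**Assumption 3.3 (linear span).** Let $\mathcal M^r$ be the smallest subspace that contains all vectors received in the first $r$ rounds and is closed under every $P_{\gamma g}$.

- In round $r$, the maps $U_{i,t},W_{i,t}$ take values in $\mathcal M^{r-1}+\operatorname{span}(z_{i,<t})$, and $\beta_{i,t,s}\ge0$.
- The output lies in $\mathcal M^R$.
- The positions of the decoupled rounds are fixed in advance.

This assumption places no bound on $\tau$ or on the step sizes. Gradients that have already been sent may enter with either sign through $W$. It therefore includes the algorithm of [1] started at zero.

**Theorem 3.4.** *Let $n$ be even, $L\ge\mu$, $R\ge1$, $\Lambda\ge1$, and $\alpha\in(0,1)$. There is a simplex $\mathcal C$ with the following property. For every method with $K=0$ that satisfies Assumption 3.2 with this $\Lambda$, there is a problem*

$$f_i(x)=\frac\mu2\|x-a_i\|^2,\qquad g=I_{\mathcal C},$$

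*satisfying Assumption 3.1 and $\nabla f(x^\star)=0$, on which, with probability at least $1-\alpha$,*

$$\|x^{\rm out}-x^\star\|\ge(1-\alpha)\frac{\zeta}{\mu(2R+1)}.$$

These problems meet the hypotheses on $f_i$ and $g$ in [1, Corollary 3.6]. In fact, the algorithm of [1] with $\tau=\eta_g=1$ and $\eta=1/\mu$ returns $x^\star=\bar a$ after one round. The slow rate is thus caused by the type of message.

As usual for dimension-free bounds, the instance depends on $R$. The theorem excludes linear rates that depend only on the problem constants. It does not exclude rates that depend on the geometry of a fixed $\mathcal C$.

**Theorem 3.5.** *Let $n$ be even and $\kappa\ge10$. For every $R$-round method that satisfies Assumption 3.3 and has at most $K$ decoupled rounds, there is a problem of dimension at most $R+K+2$, satisfying Assumption 3.1, on which*

$$\|x^{\rm out}-x^\star\|\ge\frac{\zeta}{\sqrt{\mu L}}\left(4+\frac{27(R+1)}{(K+1)\sqrt\kappa}\right)^{-(K+1)}.$$

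*In this problem, $g$ is the indicator of a polytope and $\nabla f(x^\star)=0$.*

Algorithm 1 matches both bounds. It satisfies Assumption 3.3, and it satisfies Assumption 3.2 with $\Lambda=\max\{\tau+1,\kappa+2N\}$. Here the evaluation of $\nabla f_i(z_i^k)$ counts as one extra step with zero weights.

**Theorem 3.6.** *Let $\tau\ge1$ and $\vartheta=5\sqrt\kappa\,(1-1/\kappa)^\tau$. Under Assumption 3.1, after $R=(K+1)N$ rounds, Algorithm 1 satisfies*

$$\|x^{\rm out}-x^\star\|\le(1+\vartheta)^R\,\frac{\zeta}{2\mu N}\left(\frac{\sqrt\kappa}{2N}\right)^{K}.$$

The factor $(1+\vartheta)^R$ is at most $e^{\alpha}$ when $\tau\ge\kappa\ln(5\sqrt\kappa R/\alpha)$. No bound on the subgradients of $g$ is needed.

**Corollary 3.7.** *Let $n$ be even. Consider the least number of rounds $R$ that guarantees $\|x^{\rm out}-x^\star\|\le\varepsilon$ under Assumption 3.1.*

*(a) For methods with $K=0$ under Assumption 3.2,*
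$$\frac{\zeta}{2\mu\varepsilon}-\frac12\le R\le\frac{\zeta}{2\mu\varepsilon}+1.$$

*(b) Suppose $\kappa\ge10$ and $X:=\big(\zeta/(\sqrt{\mu L}\,\varepsilon)\big)^{1/(K+1)}\ge8$. For methods with at most $K$ decoupled rounds under Assumption 3.3,*
$$\tfrac1{54}(K+1)\sqrt\kappa\,X-1\le R\le(K+1)\lceil\sqrt\kappa\,X\rceil .$$

*(c) Fix $\kappa\ge10$. If methods under Assumption 3.3 with $K(R)$ decoupled rounds have worst-case error $\mathcal O(e^{-cR})$ for some $c>0$, then $\liminf_{R\to\infty}K(R)/R>0$.*

Taking $K+1=\lfloor\log_8(\zeta/(\sqrt{\mu L}\,\varepsilon))\rfloor$ in (b) gives $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ rounds, of which $\mathcal O(\log(1/\varepsilon))$ are decoupled.

## 4. An Example

Both lower bounds grow out of a weighted isotonic regression problem. Let $n=2$, $\mu=1$, $d=R+1$, and

$$\mathcal C=\Big\{x:\ 1\ge\frac{x_1}{\xi_1}\ge\dots\ge\frac{x_d}{\xi_d}\ge0\Big\},\qquad f_\pm(x)=\frac12\|x-(\xi\pm b)\|^2,$$

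where

$$\xi_k=\sqrt{\tfrac{2}{4k^2-1}},\quad b_k=(-1)^{k-1}2k\,\xi_k\quad(k\le R),\qquad \xi_d=\sqrt{\tfrac1{2R+1}},\quad b_d=(-1)^R\xi_d.$$

Then $x^\star=\xi$, $\|\xi\|=1$, and $\zeta=\|b\|=\sqrt{2R+1}$.

The order constraint allows a coordinate to be positive only if all earlier ones are. Each worker's loss pushes every second coordinate down, just enough to cancel any gain from the later coordinates. The projection therefore erases those later coordinates, however many local steps are taken.

Under Assumption 3.3 with $K=0$, each round reveals at most one new coordinate (Lemma 6.1). The final error is at least $\xi_d=\zeta/(2R+1)$. Theorem 3.4 hides this chain in a public tree, and Theorem 3.5 links $K+1$ chains of decreasing size.

## 5. Conclusion

The decoupling of [1] is necessary for dimension-free linear convergence in the models studied here. It can be confined to a fraction of order $1/\sqrt\kappa$ of the rounds, but not to a vanishing fraction.

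Our hard regularizers are indicators of polytopes, and we claim no lower bound for a prescribed regularizer such as the $\ell_1$-norm. The dimension in Theorem 3.4 is at least exponential in $R$. We leave open whether it can be made polynomial, and whether Theorem 3.5 holds without a span assumption.

## References

[1] J. Zhang, J. Hu, and M. Johansson, "Composite federated learning with heterogeneous data," *ICASSP*, 2024. arXiv:2309.01795.

[2] H. Yuan, M. Zaheer, and S. Reddi, "Federated composite optimization," *ICML*, 2021.

[3] J. Zhang, J. Hu, and M. Johansson, "Non-convex composite federated learning with heterogeneous data," arXiv:2502.03958, 2025.

[4] K. Huang, S. Pu, and K. H. Johansson, "Achieving linear speedup for composite federated learning," arXiv:2602.03357, 2026.

[5] S. Dai, J. Pan, and M. Yan, "Relative-error composite federated optimization with one server-side proximal step per round," arXiv:2611.04448, 2026.

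[6] S. A. Alghunaim, E. K. Ryu, K. Yuan, and A. H. Sayed, "Decentralized proximal gradient algorithms with linear convergence rates," *IEEE Trans. Automat. Control*, 2021.

[7] W. Shi, Q. Ling, G. Wu, and W. Yin, "A proximal gradient algorithm for decentralized composite optimization," *IEEE Trans. Signal Process.*, 2015.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[9] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[10] D. Dvinskikh, K. Novoselov, and A. Gasnikov, "Federated affine variational inequalities: Exact averaging and complexity limits," arXiv:2611.02598, 2026.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[12] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *J. Math. Imaging Vision*, 2011.

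[13] D. Davis and W. Yin, "A three-operator splitting scheme and its optimization applications," *Set-Valued Var. Anal.*, 2017.

[14] G. M. Chari, U. Jang, E. K. Ryu, and B. Açıkmeşe, "Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions," preprint, 2026. Cited from memory; no proof below depends on it.

## 6. Appendix

In the lower-bound constructions, half of the workers hold a loss $f_+$ and the other half hold $f_-$.

### 6.1 Chains

Take lengths $\xi_1,\dots,\xi_D>0$, levels $S_0>\dots>S_{D-1}>S_D=0$, and real numbers $\sigma_0,\dots,\sigma_D$. The *chain simplex* is the convex hull of the points $(\xi_1,\dots,\xi_k,0,\dots,0)$ for $0\le k\le D$. Define

$$H_\ell^\pm=(1\pm\sigma_\ell)S_\ell,\qquad a_\ell^\pm=\frac{H_{\ell-1}^\pm-H_\ell^\pm}{\xi_\ell}. \tag{3}$$

Writing $a^\pm=\bar a\pm b$, we have

$$\xi_\ell\bar a_\ell=S_{\ell-1}-S_\ell,\qquad \xi_\ell b_\ell=\sigma_{\ell-1}S_{\ell-1}-\sigma_\ell S_\ell,\qquad \sum_{\ell=m}^k\xi_\ell a_\ell^\pm=H^\pm_{m-1}-H^\pm_k. \tag{4}$$

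We will compute $\|b\|$ using the identity

$$\frac{(S+S')^2}{S-S'}=S-S'+\frac4{1/S'-1/S}\qquad(S>S'>0). \tag{5}$$

**Lemma 6.1.** *Let $g=I_{\mathcal C}$, where $\mathcal C$ is a product of chain simplices on consecutive blocks of coordinates. On one block, define $a^\pm$ by (3) with $\sigma_\ell=(-1)^\ell$, and extend it by zero. Let $E_k$ be spanned by all earlier blocks and the first $k$ coordinates of this block. Then $\Pi_{\mathcal C}(E_k)\subseteq E_k$.*

*Suppose also that $k\ge1$ and*

$$-\nabla f_\pm(E_{k'})\subseteq E_{k'}+\mathbb R_+a^\pm\quad\text{for }k'\in\{k-1,k\}. \tag{6}$$

*Under Assumption 3.3, if $\mathcal M^{r-1}$ and all points $y_{i,s}$ of earlier rounds lie in $E_{k-1}$, then all points $y_{i,t},z_{i,t}$ of round $r$ lie in $E_k$.*

*Proof.* Let $z=\Pi_{\mathcal C}(\widehat z)$, where $\widehat z=w+\theta a^\pm$, $w\in E_{k'}$, and $\theta\ge0$. The orthogonal projection $z'$ of $z$ onto $E_{k'}$ belongs to $\mathcal C$. Hence

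$$0\ge\|z-\widehat z\|^2-\|z'-\widehat z\|^2=\|z-z'\|^2-2\theta\langle a^\pm,z-z'\rangle. \tag{7}$$

Taking $\theta=0$ proves the first claim.

For each sign, one of the indices $k'\in\{k-1,k\}$ has $H^\pm_{k'}=0$. For this index, (4) shows that $\langle a^\pm,z-z'\rangle$ is a nonnegative combination of the numbers $-H^\pm_\ell\le0$ with $\ell>k'$. Thus (7) gives $z\in E_{k'}$.

By (6) and $\beta_{i,t,s}\ge0$, induction over the local steps keeps all points $y_{i,t},z_{i,t}$ of a worker with this sign in $E_{k'}\subseteq E_k$. ∎

The example of Section 4 is the case $D=R+1$, with $S_k=1/(2k+1)$ for $k\le R$ and $\xi_k^2=S_{k-1}-S_k$. Condition (6) holds because $-\nabla f_\pm(y)=a^\pm-y$. Therefore $\mathcal M^r\subseteq E_r$, as claimed there.

### 6.2 Proof of Theorem 3.4

A server that knows $\mathcal C$ can learn from the coordinates that a worker avoids. To limit this, we insert a short link between consecutive links of the chain, and make the cancellation in Section 4 strict.

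**The chain.** Let $D=2R+1$ and $\delta\in(0,1)$. In (3), take

$$S_{2k}=\frac{S_0}{2k+1},\quad S_{2k-1}=\frac{S_0}{2k+1-\delta}\quad(1\le k\le R),$$

$$\xi_\ell^2=S_{\ell-1}-S_\ell,\qquad\sigma_\ell=(1+\delta)(-1)^{\lceil\ell/2\rceil}.$$

Then $\bar a=\xi$ and $\|\xi\|^2=S_0$. The numbers $\sigma_{\ell-1}$ and $\sigma_\ell$ are equal for even $\ell$ and opposite for odd $\ell$. By (4) and (5),

$$\|b\|^2=(1+\delta)^2S_0\Big(1+\frac{4R}{2-\delta}\Big).$$

Choose $S_0$ so that $\mu\|b\|=\zeta$. Since $\xi_D^2=S_0/(2R+1)$, we can fix $\delta$ small enough that

$$\sqrt{1-\delta}\;\xi_D\ge(1-\alpha)\frac\zeta{\mu(2R+1)}. \tag{8}$$

For each $1\le r\le R$, the numbers $\sigma_{2r-2}$ and $\sigma_{2r-1}$ have opposite signs. So for each sign $\pm$, there is an $m\in\{2r-1,2r\}$ with $H^\pm_{m-1}=-\delta S_{m-1}$. Since $H_k^\pm\ge-\delta S_m$ for $k\ge m$, (4) gives

$$\sum_{\ell=m}^k\xi_\ell a_\ell^\pm\le-\nu\quad\text{for all }k\ge m,\qquad \nu:=\delta\min_\ell\xi_\ell^2>0. \tag{9}$$

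**The tree.** Take the complete $M$-ary tree of depth $D$, with $M$ chosen at the end. Give each non-root node $u$ a coordinate, with unit vector $e_u$. For a node $u$ of depth $k$, let $u_\ell$ be its ancestor at depth $\ell$, and set

$$p_u=\sum_{\ell=1}^k\xi_\ell e_{u_\ell},\qquad p_{\rm root}=0,\qquad\mathcal C=\operatorname{conv}\{p_u\}.$$

The points $p_u$ are affinely independent. The simplex $\mathcal C$ has diameter at most $\Delta:=2\sqrt{S_0}$, whatever the value of $M$.

For $x\in\mathcal C$ and a node $v$ of depth $m\ge1$, let $\pi_v(x)=x_v/\xi_m$. This is the total barycentric weight of $x$ on the subtree rooted at $v$. These weights sum to at most one over the nodes of any fixed depth. Let $\mathcal C_v=\{x\in\mathcal C:\pi_v(x)=0\}$.

Draw a leaf $V$ uniformly at random, and set

$$f_\pm(x)=\frac\mu2\Big\|x-\sum_{\ell=1}^D a^\pm_\ell e_{V_\ell}\Big\|^2.$$

Then $x^\star=p_V$, $\nabla f(x^\star)=0$, and Assumption 3.1 holds.

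The next lemma says that a penalized subtree of small weight disappears exactly under projection.

**Lemma 6.2.** *Let $v$ be a non-root node and $\nu'\ge0$. Suppose $\langle h,p_u\rangle\le-\nu'$ for $u$ in the subtree of $v$, and $\langle h,p_u\rangle=0$ for all other $u$. Let*

$$x=\Pi_{\mathcal C}(y),\qquad \pi_v(x)\le\omega<1,\qquad z=\Pi_{\mathcal C}(y'+h),\qquad\varrho=\|y'-y\|+2\omega\Delta.$$

*Then $\|z-x\|\le\varrho$. If $2\Delta\varrho<\nu'$, then $z=\Pi_{\mathcal C_v}(y')$.*

*Proof.* Delete the vertices of the subtree from the barycentric representation of $x$, and renormalize. This gives $x'\in\mathcal C_v$ with $\|x'-x\|\le\omega\Delta$.

Every vertex with positive weight in $x$ maximizes $\langle y-x,\cdot\rangle$ over $\mathcal C$, so $x'$ does too. The point $x'$ also maximizes $\langle h,\cdot\rangle$. Therefore $x'=\Pi_{\mathcal C}(x'+y-x+h)$. Nonexpansiveness gives $\|z-x'\|\le\|y'-y\|+\omega\Delta$, which implies the first claim.

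Suppose that a vertex $p_u$ of the subtree has positive weight in $z$. It then maximizes $\langle y'+h-z,\cdot\rangle$ over $\mathcal C$, so

$$
\begin{aligned}
0&\le\langle y'+h-z,\,p_u-x'\rangle\\
&=\langle y-x,\,p_u-x'\rangle+\langle h,p_u\rangle+\langle y'-y+x-z,\,p_u-x'\rangle\\
&\le-\nu'+2\Delta\varrho.
\end{aligned}
$$

If $2\Delta\varrho<\nu'$, this is impossible, and so $z\in\mathcal C_v$. Since $h$ is orthogonal to $\mathcal C_v$, we obtain $z=\Pi_{\mathcal C_v}(y'+h)=\Pi_{\mathcal C_v}(y')$. ∎

**An ideal transcript.** Fix the server's seed. On our problem, the steps of one worker in one round, renumbered $t=1,\dots,\tau$, have the form

$$z_t=\Pi_{\mathcal C}\Big(A_t(z_{<t})+\theta_t\sum_\ell a^\pm_\ell e_{V_\ell}\Big). \tag{10}$$

Here $A_t$ is $W_{i,t}$ minus the terms $\mu\beta_{i,t,s}y_{i,s}$. It is determined by the earlier messages and is $\Gamma$-Lipschitz, where $\Gamma=\Lambda+\Lambda^2\ge2$. Fix $\omega\in(0,1)$, independently of $M$, such that

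$$4\omega\Delta^2\Gamma^\Lambda<\nu/\Lambda. \tag{11}$$

We construct an ideal transcript whose first $r$ rounds depend on $V$ only through $V_{2r}$. Suppose that the first $r-1$ rounds have been constructed, and let the server choose $A_t,\theta_t$ from them.

For a given worker, take $m\in\{2r-1,2r\}$ from (9), and set

$$v=V_m,\qquad a'=\sum_{\ell<m}a^\pm_\ell e_{V_\ell},\qquad h=\sum_{\ell\ge m}a^\pm_\ell e_{V_\ell}.$$

Define a reference run $z^\circ$ and the ideal messages $\widetilde z$ by

$$z_t^\circ=\Pi_{\mathcal C}\big(A_t(z^\circ_{<t})+\theta_ta'\big),\qquad
\widetilde z_t=\begin{cases}\Pi_{\mathcal C_v}\big(A_t(\widetilde z_{<t})+\theta_ta'\big),&\theta_t>0,\\ \Pi_{\mathcal C}\big(A_t(\widetilde z_{<t})\big),&\theta_t=0.\end{cases}$$

Since $2r-2\le m-1$, the reference run is a function of $V_{m-1}$. The ideal messages are functions of $V_m$, hence of $V_{2r}$. This completes the construction.

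**The true transcript is ideal with high probability.** Call the worker *bad* in round $r$ if $\pi_v(z_t^\circ)>\omega$ for some $t$. Given $V_{m-1}$, the node $v$ is uniform among $M$ children. At most $\tau/\omega$ of these make the worker bad. So the probability that any worker is bad in any round is at most $nR\Lambda/(\omega M)$.

Suppose that no worker is ever bad and that the two transcripts agree before round $r$. Apply Lemma 6.2 to step $t$ of (10), with

$$y=A_t(z^\circ_{<t})+\theta_ta',\qquad y'=A_t(z_{<t})+\theta_ta',$$

and with $\theta_th$ in place of $h$. The path to any node in the subtree of $v$ follows $V$ up to some depth $k\ge m$. Hence (9) verifies the hypothesis with $\nu'=\theta_t\nu$.

The first claim of the lemma gives $\varrho_1=2\omega\Delta$ and $\varrho_t\le\Gamma\max_{s<t}\varrho_s+2\omega\Delta$. It follows that $\varrho_t\le2\omega\Delta\Gamma^\Lambda$.

If $\theta_t>0$, then $\theta_t\ge1/\Lambda$, and (11) and the second claim give $z_t=\Pi_{\mathcal C_v}(y')$. If $\theta_t=0$, then $z_t=\Pi_{\mathcal C}(y')$. Thus $z$ and $\widetilde z$ obey the same recursion, and the transcripts also agree in round $r$.

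**The last node stays hidden.** The output $\widetilde x$ computed from the ideal transcript is a function of $V_{2R}$. Given $V_{2R}$, the solution is uniform among the $M$ points $p_{V_{2R}}+\xi_De_u$, where $u$ is a child of $V_{2R}$.

The mean squared distance from any vector to $k$ of these points is at least $(1-1/k)\xi_D^2$. So fewer than $1/\delta$ of them lie at distance less than $\sqrt{1-\delta}\,\xi_D$ from $\widetilde x$.

By (8), the claimed bound fails with probability at most

$$\frac{nR\Lambda}{\omega M}+\frac1{\delta M}.$$

This is at most $\alpha$ for a large $M$ that does not depend on the method or the seed. Averaging over the seed yields a fixed leaf $V$ for which the failure probability is at most $\alpha$. ∎

### 6.3 Proof of Theorem 3.5

For $A>0$, the quantity $(4+A/m)^m$ increases with $m$. We may therefore assume that there are exactly $K$ decoupled rounds, at positions $r_1<\dots<r_K$. Set $r_0=0$, $r_{K+1}=R+1$, and $N_j=r_{j+1}-r_j\ge1$. Define

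$$\chi_j=\frac{\sqrt\kappa}{27N_j+4\sqrt\kappa},\qquad B_{-1}=\frac{2\zeta^2}{\mu L},\qquad B_j=\chi_j^2B_{j-1}\quad(0\le j\le K).$$

Then $B_j\le B_{j-1}/16$ and $N_j^2B_j\le\kappa B_{j-1}/729$.

**The blocks.** Block $j$ is a chain of length $N_j+1$, with $\sigma_k=(-1)^k$ and

$$S_{j,k}=\frac{2N_jB_j}{N_j+k}\quad(0\le k\le N_j),$$

$$\xi_{j,k}^2=S_{j,k-1}-S_{j,k}\quad(1\le k\le N_j),\qquad\xi_{j,N_j+1}^2=\frac{B_j}2.$$

Let $\mathcal C$ be the product of the chain simplices, so that $d=R+K+2$. Extend the block vectors $\xi_j,a_j^\pm,\bar a_j,b_j$ by zero. Let $u_j$ be the vector that keeps only the last entry of $\xi_j$ in its block.

By (4), $\bar a_j=\xi_j+u_j$ and $\|\xi_j\|\le\|\bar a_j\|\le\|b_j\|$. By (5),

$$\|b_j\|^2=(1+8N_j^2+2)B_j\le11N_j^2B_j\le\tfrac{11}{729}\kappa B_{j-1}. \tag{12}$$

**The losses.** Set $x^\star=\sum_j\xi_j$ and $a^\pm_{K+1}=0$. For $1\le j\le K+1$, define

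$$q_j^\pm=u_{j-1}-a_j^\pm,\qquad T_j^\pm=\langle q_j^\pm,x^\star\rangle.$$

For $j\le K$, (4) gives $\langle a_j^\pm,x^\star\rangle\le2S_{j,0}=4B_j$. Together with $\|a_j^\pm\|\le2\|b_j\|$ and (12), this yields, for all $1\le j\le K+1$,

$$T_j^\pm\ge\frac{B_{j-1}}4,\qquad\|q_j^\pm\|^2\le\Big(\frac12+\frac\kappa{16}\Big)B_{j-1}. \tag{13}$$

Let $g=I_{\mathcal C}$ and

$$f_\pm(x)=\mu\Big(\frac12\|x\|^2-\langle a_0^\pm,x\rangle+\sum_{j=1}^{K+1}\frac{\langle q_j^\pm,x\rangle_+^2}{2T_j^\pm}\Big).$$

These losses are $\mu$-strongly convex. By (13), each term of the sum is $(2+\kappa/4)$-smooth. Terms whose indices have the same parity involve disjoint coordinates. Hence $f_\pm$ is $\mu(5+\kappa/2)$-smooth, and this constant is at most $L$ because $\kappa\ge10$.

At $x^\star$, the $j$-th term has gradient $q_j^\pm$, so

$$\nabla f_\pm(x^\star)=\mu\sum_{j=0}^K(\xi_j+u_j-a_j^\pm)=\mp\mu\sum_{j=0}^Kb_j.$$

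Thus $\nabla f(x^\star)=0$, and $x^\star\in\mathcal C$ is indeed the solution. Assumption 3.1 follows from

$$\|x^\star\|^2\le\sum_j\|b_j\|^2\le\tfrac{11}{729}\cdot\tfrac{16}{15}\,\kappa B_{-1}\le\zeta^2/\mu^2.$$

**Progress per round.** For $0\le k\le N_j$, let $E_{j,k}$ be spanned by the blocks before $j$ and the first $k$ coordinates of block $j$. If $y\in E_{j,k}$, then $\langle q_l^\pm,y\rangle=0$ for every $l>j$. The terms with $l<j$ involve only earlier blocks. Therefore

$$-\nabla f_\pm(y)\in E_{j,k}+\mathbb R_+a_j^\pm. \tag{14}$$

We claim that before round $r_j+k$, for $1\le k\le N_j$, the server's subspace and all earlier points $y_{i,s}$ lie in $E_{j,k-1}$. This holds initially because $\mathcal M^0=\{0\}$.

By (14) and Lemma 6.1, all points of round $r_j+k$ lie in $E_{j,k}$, which is closed under $\Pi_{\mathcal C}$. This advances the claim when the round is not decoupled. If the round is decoupled, then $k=N_j$ and $j<K$. By (14), every gradient computed so far lies in $E_{j+1,0}$, so the claim advances in this case too.

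The output therefore vanishes in the last coordinate of block $K$, and

$$\|x^{\rm out}-x^\star\|\ge\sqrt{B_K/2}=\frac\zeta{\sqrt{\mu L}}\prod_{j=0}^K\Big(4+\frac{27N_j}{\sqrt\kappa}\Big)^{-1}.$$

Since $\sum_jN_j=R+1$, the arithmetic–geometric mean inequality gives the result. ∎

### 6.4 Proof of Theorem 3.6

Let $c_i^\star=\nabla f(x^\star)-\nabla f_i(x^\star)$. The families $c^\star$ and $c^k$ have mean zero. We first analyze one phase.

**Lemma 6.3.** *Suppose that a phase starts with $\max\{\mu\|x^1-x^\star\|,\|c^1-c^\star\|_n\}\le Z$. With $c_i^{\rm new}=\bar G-G_i$,*

$$\mu\|x^{N+1}-x^\star\|\le(1+\vartheta)^N\frac Z{2N},\qquad\|c^{\rm new}-c^\star\|_n\le(1+\vartheta)^N\frac{\sqrt\kappa Z}{2N}.$$

*Proof.* The function $\phi_i=f_i-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. Put $w_i(z)=\nabla\phi_i(z)-\nabla\phi_i(x^\star)$. Cocoercivity gives

$$\|w_i(z)\|^2\le L\langle w_i(z),z-x^\star\rangle. \tag{15}$$

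Let $\lambda_k=\mu+\rho_k=\mu(2k-1)$ and $w^k=(w_i(z_i^k))_i$. Define

$$v_i^k=\rho_k(x^k-x^\star)-(c_i^k-c_i^\star),\qquad\Omega_k=\|v^k\|_n^2=\rho_k^2\|x^k-x^\star\|^2+\|c^k-c^\star\|_n^2,$$

and, for a family $z$,

$$\Phi_k(z)=\Big(2\lambda_k(z_i-x^\star)-v_i^k,\ \ 2\sqrt{\lambda_k/L}\;w_i(z_i)\Big)_{i=1}^n.$$

By the updates of Algorithm 1, the first component of $\Phi_k(z^k)$ equals $\rho_{k+1}(x^{k+1}-x^\star)+(c_i^{k+1}-c_i^\star)$. Hence

$$\|\Phi_k(z^k)\|_n^2=\Omega_{k+1}+\frac{4\lambda_k}L\|w^k\|_n^2. \tag{16}$$

Let $z_i^\sharp$ be the exact minimizer of $f_i+\langle c_i^k,\cdot\rangle+\frac{\rho_k}2\|\cdot-x^k\|^2+g$. Monotonicity of $\partial g$ between $z_i^\sharp$ and $x^\star$ gives

$$\big\langle v_i^k-w_i(z_i^\sharp)-\lambda_k(z_i^\sharp-x^\star),\ z_i^\sharp-x^\star\big\rangle\ge0.$$

Combining this with (15), by expanding the square and by Cauchy–Schwarz respectively, we obtain

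$$\|\Phi_k(z^\sharp)\|_n^2\le\Omega_k,\qquad\lambda_k\|z^\sharp-x^\star\|_n\le\sqrt{\Omega_k}. \tag{17}$$

Each local step contracts the distance to $z_i^\sharp$ by a factor $(L-\mu)/(L+\rho_k)\le1-1/\kappa$. Moreover, $\Phi_k$ is Lipschitz with constant

$$\sqrt{4\lambda_k^2+4\lambda_k(L-\mu)}\le2\lambda_k\sqrt\kappa.$$

Set $Q_k^2=\Omega_k+\frac4L\sum_{l<k}\lambda_l\|w^l\|_n^2$. By (16), (17) and the triangle inequality,

$$Q_{k+1}\le Q_k+\tfrac25\vartheta\lambda_k\|x^k-z^\sharp\|_n\le Q_k+\tfrac25\vartheta\big(\lambda_k\|x^k-x^\star\|+Q_k\big).$$

The term $\lambda_k\|x^k-x^\star\|$ is at most $Z$ for $k=1$. For $k\ge2$ it is at most $\frac32Q_k$, since $\lambda_k\le\frac32\rho_k$. As $Q_1\le Z$, induction gives $Q_k\le(1+\vartheta)^{k-1}Z$.

The first claim now follows from $\rho_{N+1}=2\mu N$.

For the second claim, note that $\sum_k(2k-1)=N^2$. Thus $c^\star-c^{\rm new}$ is obtained from $\sum_k\frac{2k-1}{N^2}w^k$ by subtracting its mean. By Jensen's inequality,

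$$\|c^{\rm new}-c^\star\|_n^2\le\sum_{k=1}^N\frac{2k-1}{N^2}\|w^k\|_n^2\le\frac\kappa{4N^2}Q_{N+1}^2.\qquad∎$$

By Assumption 3.1, the first phase admits $Z=\zeta$. By Lemma 6.3, each restart multiplies an admissible $Z$ by $(1+\vartheta)^N\sqrt\kappa/(2N)$. Applying the first claim of the lemma to the last phase proves the theorem. ∎

### 6.5 Proof of Corollary 3.7

(a) Letting $\alpha\to0$ in Theorem 3.4 shows that $\varepsilon\ge\zeta/(\mu(2R+1))$ is necessary. This also holds for $R=0$, since $x^\star$ can be any point of norm $\zeta/\mu$. Conversely, if $R>\zeta/(2\mu\varepsilon)$, Theorem 3.6 with $K=0$, $N=R$ and large $\tau$ gives error at most $\varepsilon$.

(b) Theorem 3.5 requires

$$\frac{27(R+1)}{(K+1)\sqrt\kappa}\ge X-4\ge\frac X2.$$

For the upper bound, use Theorem 3.6 with $N=\lceil\sqrt\kappa X\rceil$ and with $\tau$ large enough that $(1+\vartheta)^R\le2$.

(c) Put $t=(K(R)+1)/(R+1)$. Theorem 3.5 forces

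$$t\ln\Big(4+\frac{27}{t\sqrt\kappa}\Big)\ge c-o(1).$$

The left side tends to zero as $t\to0$, so $t$ stays bounded away from zero. ∎
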